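# A sharp growth threshold for local processing of trees in self-organizing networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive self-organizing networks process a tree from the leaves to the root and represent it by a winning neuron. Hammer, Micheli, and Sperduti proved that, on a rectangular grid, neurons with a fixed number of activation values and a fixed interaction radius cannot provide separate winners for all binary trees of large height. We determine exactly which lattices have this limitation and what it costs to overcome it. Let $k\ge1$ be the interaction radius, $V(r)$ the largest size of a ball of radius $r$, and $\lambda$ the exponential growth rate of $V$. On an arbitrary lattice of bounded degree, bounded precision suffices for all heights if and only if $\lambda^k\ge2$. In that case, including equality, 17 activation values are enough. On a homogeneous lattice with $\lambda^k<2$, the optimal number of bits per neuron for height $T$ is $(T-\log_2V(kT))/V(k)+O(\log T)$. As consequences, nearest neighbor interaction suffices on hyperbolic triangular lattices, and the least radius on the $d$-dimensional grid with $D\ge4$ activation values is of order $1+(T/\log D)^{1/d}$.

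## 1 Introduction

Self-organizing maps represent data by winning neurons on a lattice. To deal with sequences or trees, one lets each neuron combine the current label with a context, which summarizes the response of the map to the substructures already read. The models in the literature differ mainly in how much of the map enters this context. In the temporal Kohonen map a neuron sees only its own past activation. The recursive SOM uses all activations, and the SOM for structured data uses the position of the global winner. This raises the question of how far a neuron must be able to see.

Hammer, Micheli, and Sperduti [7] introduced a dynamic, the GSOMSD, which contains these models and makes the question precise. Their central limitation result [7, Theorem 7.4] concerns a $d$-dimensional grid on which every neuron takes one of $D$ values and reads only neurons within distance $k$. If $d$, $k$, and $D$ are fixed and $T$ is large, no such network has a separate winner for each binary tree of height at most $T$. They remark that the proof covers all lattices of polynomial growth, and they recommend global processing as a design principle. Read quantitatively, their proof shows that $T/(2(2k+1)^d)-O(\log T)$ bits per neuron are necessary. Their positive results on local networks either fit the wiring to the trees or store an entire tree, about $2^T$ bits, in one activation.

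The framework and the capacity of specific context models were studied further in [8, 9]. The dynamics of the recursive SOM were analyzed in [15], and several models were compared experimentally on trees in [16]. Hyperbolic lattices [12, 14] were already suggested for structured data in [7], but the locality theorem does not apply to them. To our knowledge, that theorem has been neither sharpened nor matched by a construction on a prescribed lattice.

We prove matching results in three directions. First, Theorem 4.3 characterizes the lattices of bounded degree on which local processing with bounded precision succeeds. The condition is $\lambda^k\ge2$, where $\lambda$ is the growth rate of the ball volume $V(r)$. Second, Theorem 5.5 shows that on a homogeneous lattice below this threshold the optimal number of bits per neuron is

$$\frac{T-\log_2V(kT)}{V(k)}+O(\log T).$$

For nearest neighbors in the square grid, the arguments of [7] leave a gap between about $T/18$ and order $2^T$ bits, and the true value is $T/5+O(\log T)$. Third, Theorem 6.1 gives the least interaction radius on a grid, up to a constant factor, for every feasible precision.

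The lower bound refines the counting argument of [7]. Most of the work lies in the constructions, which borrow several classical ideas. We spread a flow over a geodesic spanning tree as in the work of Furstenberg [6] and Lyons [10], see also [11, Chapter 3]. We assign tree addresses to neurons by nested intervals, as in arithmetic coding [13]. Below the threshold we use tabulation hashing [3] and membership tests with one-sided error in the spirit of Bloom [2]. Savings proportional to the volume of a ball also occur for certificates in distributed verification [4, 5]. That model differs from ours, in which each level of the input allows only one step of communication. All facts needed for the three theorems are proved below.

We begin with the model and the lower bound. We then treat the two sides of the threshold, and finally turn to the lattices used in practice.

## 2 Local networks on a lattice

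Logarithms have base 2, and $[P]$ equals 1 if the statement $P$ holds and 0 otherwise. A *tree* is either the empty tree $\xi$, of height 0, or a term $a(s_1,s_2)$ with label $a\in\{-1,1\}$ and trees $s_1,s_2$, of height $1+\max_i\mathrm{ht}(s_i)$. Let $\mathcal T_T$ be the set of nonempty trees of height at most $T$. The complete trees alone show that $\log|\mathcal T_T|\ge2^T-1$.

An *address* is a word $w$ over $\{1,2\}$, and $\varepsilon$ is the empty word. We write $s_w$ for the subtree of $s$ at $w$, with the convention $\xi_1=\xi_2=\xi$. The *root symbol* $\mathrm{rt}(s)$ is the root label if $s\ne\xi$, and a third symbol if $s=\xi$.

A *lattice* is an infinite connected graph of bounded degree. Denote its balls by $B(v,r)$ and put $V(r)=\max_v|B(v,r)|$. Since $V(r+r')\le V(r)V(r')$, the *growth rate*

$$\lambda=\lim_{r\to\infty}V(r)^{1/r}$$

exists. The lattice is *homogeneous* if $|B(v,r)|=V(r)$ for all $v$ and $r$. Every vertex-transitive lattice is homogeneous.

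A *network* is a GSOMSD in the sense of [7] whose neurons form a finite set $\mathcal N$ of lattice points. It has a set $\mathcal W\supseteq\{-1,1\}$ of labels and a set $\mathcal R$ of representations, with real-valued similarity measures $d_{\mathcal W}$ and $d_{\mathcal R}$. It also has an element $r_\xi\in\mathcal R$, a map $\mathit{rep}:\mathbb R^{\mathcal N}\to\mathcal R$, constants $\alpha,\beta>0$, and weights $(\mathcal L_0(v),\mathcal L_1(v),\mathcal L_2(v))\in\mathcal W\times\mathcal R^2$. The activation of neuron $v$ is

$$x_v(a(s_1,s_2))=\alpha\,d_{\mathcal W}(a,\mathcal L_0(v))+\beta\,d_{\mathcal R}(R_1,\mathcal L_1(v))+\beta\,d_{\mathcal R}(R_2,\mathcal L_2(v)),$$

where $R_i=r_\xi$ if $s_i=\xi$, and $R_i=\mathit{rep}((x_u(s_i))_{u\in\mathcal N})$ otherwise. The following notions are those used in [7, Theorem 7.4].

**Definition 2.1** *A network is $k$-local if, for each neuron $v$ and $i=1,2$, the value $d_{\mathcal R}(\mathit{rep}(r),\mathcal L_i(v))$ depends only on the coordinates of $r$ in $B(v,k)$. It has precision $D$ if all activations lie in $\{1,\dots,D\}$. It recognizes $\mathcal T_T$ if there is an injective map $n:\mathcal T_T\to\mathcal N$ with $x_{n(t)}(t)>x_v(t)$ for all $t\in\mathcal T_T$ and $v\ne n(t)$. We denote by $D_k(T)$ the least precision of a $k$-local network on the given lattice which recognizes $\mathcal T_T$.*

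Throughout, $k\ge1$, $T\ge2$, and $K=V(k)$. The *view* of neuron $v$ is $X_v(s)=(x_u(s))_{u\in\mathcal N\cap B(v,k)}$ for $s\ne\xi$, and a special symbol $X_v(\xi)=\bot$ for the empty tree. Local networks have a simple description in terms of views.

**Lemma 2.2** *Maps $x_v$, $v\in\mathcal N$, from the nonempty trees to $\{1,\dots,D\}$ are the activations of a $k$-local network if and only if there are real-valued functions $g_{v,i}$ with*

$$x_v(a(s_1,s_2))=g_{v,0}(a)+g_{v,1}(X_v(s_1))+g_{v,2}(X_v(s_2)).\tag{1}$$

*In this case both similarity measures can be chosen as dot products.*

*Proof.* Necessity is immediate from the definition. For sufficiency, take $\alpha=\beta=1$ and $\mathcal W=\mathbb R$. Let $\mathcal R$ be the real vector space with one coordinate for each pair $(v,\pi)$, where $\pi\in\{1,\dots,D\}^{\mathcal N\cap B(v,k)}\cup\{\bot\}$. At this coordinate, let $r_\xi$ have the entry $[\pi=\bot]$, and let $\mathit{rep}(r)$ have the entry $[r|_{\mathcal N\cap B(v,k)}=\pi]$.

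Write $g_{v,0}(a)=b_v+b'_va$ and put $\mathcal L_0(v)=b'_v$. At the coordinates $(v,\pi)$, give $\mathcal L_1(v)$ the entries $b_v+g_{v,1}(\pi)$ and $\mathcal L_2(v)$ the entries $g_{v,2}(\pi)$, extending the functions by zero where necessary. All other entries are zero. This network is $k$-local, and induction on the height shows that its activations are the $x_v$. □

Adding neurons of constant activation 1 does not affect recognition. We may therefore always enlarge $\mathcal N$ to a ball, or to a box in a grid as required in [7].

## 3 Limits of local processing

On trees of height at most $T$, a neuron is influenced only by a ball of radius $kT$. The transition rules in that ball must therefore contain enough information to describe the tree for which the neuron wins. This is the idea of [7]. To obtain the right exponent, we also use the additive form (1).

**Theorem 3.1** *If a $k$-local network of precision $D$ recognizes $\mathcal T_T$, then $D\ge4$ and*

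$$V(kT)\Big(K\log V(kT)+(2D^K+2)\log D\Big)\ge2^T-1.\tag{2}$$

*In particular, if $\lambda^k<2$, then for all large $T$*

$$D_k(T)^K\ge\frac{2^T}{16\,T\,V(kT)}.\tag{3}$$

*Proof.* Let $M$ be the largest activation occurring on $\mathcal T_T$. It equals $x_{n(t)}(t)$ for some $t$. On every other tree of $\mathcal T_T$ the neuron $n(t)$ loses, so its activation is at most $M-1$. Thus changing the root label of $t$, or replacing one of its two subtrees by another tree of height less than $T$, lowers this activation by at least 1. By (1), making all three changes lowers it by at least 3. Hence $D\ge M\ge4$.

Next, (1) gives

$$x_v(a(s_1,s_2))=x_v(a(\xi,\xi))+x_v(1(s_1,\xi))+x_v(1(\xi,s_2))-2x_v(1(\xi,\xi)).$$

The rule of $v$ is therefore specified by the two values $x_v(a(\xi,\xi))$ and by two tables which give $x_v(1(s,\xi))$ and $x_v(1(\xi,s))$ as functions of $X_v(s)$ for $s\ne\xi$. These are at most $2D^K+2$ entries from $\{1,\dots,D\}$.

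Fix a neuron $n$. Number the neurons in $B(n,kT)$ by distinct elements of $\{1,\dots,V(kT)\}$, giving $n$ the number 1. For each neuron $v\in B(n,k(T-1))$, record its rule and a list of $K$ numbers which enumerates $\mathcal N\cap B(v,k)$, with repetitions if needed. Fill all unused entries with 1. There are at most

$$\big(V(kT)^K\,D^{2D^K+2}\big)^{V(kT)}$$

such descriptions. By induction on $\ell=1,\dots,T$, the description determines the activations on $\mathcal T_\ell$ of the numbered neurons in $B(n,k(T-\ell))$. In particular it determines $x_n$ on $\mathcal T_T$. Different winners have different activation functions on $\mathcal T_T$, so there are at least $|\mathcal T_T|$ descriptions. This proves (2).

If $\lambda^k<2$, then $A=2^T/V(kT)$ grows exponentially, whereas $\log V(kT)\le T\log K$. For large $T$, (2) thus gives $4D^K\log D\ge A/4$. This implies (3) when $D\le2^T$, and (3) is trivial otherwise. □

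## 4 Processing with bounded precision

To recognize a tree $t$, we want a central neuron to collect reports about all addresses of $t$. This is easy if the lattice contains a binary tree with edges of length at most $k$. A growth condition, however, gives no direct control over where branching occurs. We use a weaker structure, in which early branching can compensate for later stretches without branching.

Let $\Gamma$ be the graph joining distinct lattice points at distance at most $k$. Its balls of radius $j$ are the sets $B(v,kj)$, and its degrees are less than $K$.

**Definition 4.1** *A routing tree of depth $T$ is a rooted subtree of $\Gamma$ with all leaves at depth $T$, together with a nonempty half-open interval $I_v$ for each vertex $v$. The root $o$ has $I_o=[0,1)$, and the intervals of the children of an inner vertex $v$ partition $I_v$. We write $|v|$ for the depth of $v$ and $|I_v|$ for the length of its interval.*

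To specify the intervals, it suffices to give positive lengths which add up correctly at each inner vertex. The next lemma is a finite version of Furstenberg's argument for subperiodic trees [6, 11].

**Lemma 4.2** *Assume $\lambda^k\ge2$. For every $T$ and every finite set $F$ of lattice points, there is a routing tree of depth $T$ which avoids $F$ and satisfies $|I_v|\le2^{-|v|}$ for all $v$.*

*Proof.* Fix $\rho\in(1,2)$. We first show that some sphere in the graph $\Gamma-F$, say with center $z$ and radius $M$, has more than $K^T\rho^M$ points. Otherwise every ball of radius $j$ in $\Gamma-F$ would have at most $(j+1)K^T\rho^j$ points. A ball of radius $j$ in $\Gamma$ is covered by $F$ and at most $1+K|F|$ such balls, as one sees by cutting a path after its last visit to $F$. This would give $\lambda^k\le\rho$, a contradiction.

Take a breadth-first tree of $\Gamma-F$ from $z$, and keep only the paths leading to this sphere. Let $\delta(v)$ be the depth of $v$, and let $\omega(v)$ be the number of sphere points in its subtree. Choose $o$ to maximize $\omega(v)\rho^{\delta(v)}$. If $\delta(v)>M-T$, then

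$$\omega(v)\rho^{\delta(v)}\le K^T\rho^M<\omega(z).$$

Hence $\delta(o)\le M-T$. The vertex $o$ and the next $T$ generations below it, with lengths $\omega(v)/\omega(o)$, form a routing tree. By maximality, $|I_v|\le\rho^{-|v|}$.

Now let $\rho$ tend to 2. There are finitely many isomorphism types of rooted trees of depth $T$ with degrees less than $K$. Along a subsequence, the type is therefore constant and all lengths converge. Put the limiting lengths on any one tree of this subsequence, and delete the vertices of length zero. □

For an address $w=w_1\cdots w_j$, let $J_w$ be the half-open dyadic interval of length $2^{-j}$ with left endpoint $\sum_i(w_i-1)2^{-i}$. We make a vertex $v$ of depth $j$ responsible for $w$ if $I_v$ meets $J_w$. Several neurons may share an address, but by the lemma no neuron has to serve more than two addresses.

**Theorem 4.3** *On any lattice, $D_k(T)$ is bounded as a function of $T$ if and only if $\lambda^k\ge2$. If $\lambda^k\ge2$, then $4\le D_k(T)\le17$ for all $T\ge2$, and precision 17 is achieved with at most $|\mathcal T_T|\,V(kT)$ neurons. If $\lambda^k<2$, then $D_k(T)$ grows at least exponentially.*

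*Proof.* The lower bounds follow from Theorem 3.1. Assume $\lambda^k\ge2$, fix $t\in\mathcal T_T$, and take a routing tree from Lemma 4.2. Call $(v,w)$ *active* if $|v|=|w|$ and $I_v\cap J_w\ne\emptyset$. Then:

- Each vertex belongs to at most two active pairs, since $|I_v|\le2^{-|v|}$.
- Each address of length at most $T$ belongs to an active pair, since the intervals at each depth cover $[0,1)$.
- If $(u,wi)$ is active and $v$ is the parent of $u$, then $(v,w)$ is active.

For an active pair, define the error count $e_{v,w}(\xi)=[t_w\ne\xi]$ and, for $s\ne\xi$,

$$e_{v,w}(s)=[\mathrm{rt}(s)\ne\mathrm{rt}(t_w)]+\sum_{i=1}^2\big[e_{u,wi}(s_i)>0\text{ for some child }u\text{ of }v\text{ with }(u,wi)\text{ active}\big].\tag{4}$$

We claim that $e_{o,\varepsilon}(s)=0$ if and only if $s=t$. Downward induction on $|w|$ gives $e_{v,w}(t_w)=0$, which proves one direction. If $s\ne t$, let $w$ be a shortest address with $\mathrm{rt}(s_w)\ne\mathrm{rt}(t_w)$. Both trees have nonempty subtrees at every proper prefix of $w$, so $|w|\le T$. Choose an active pair $(v,w)$. Then $e_{v,w}(s_w)>0$, and (4) carries this positivity along the ancestors of $v$ to $e_{o,\varepsilon}(s)$. The claim follows.

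All error counts lie in $\{0,1,2,3\}$. Give a vertex $v\ne o$ the activation $1+e+4e'\le16$, where $e,e'$ are its error counts and a missing count is 0. Give the root the activation $17-e_{o,\varepsilon}$. The counts can be decoded from the activations, and the children of $v$ lie in $B(v,k)$. By (4), these activations have the form (1).

By repeated use of Lemma 4.2, choose pairwise disjoint routing trees for all $t\in\mathcal T_T$. Lemma 2.2 yields a $k$-local network on their union. On input $t$, the root belonging to $t$ is the only neuron with activation 17. Each routing tree has at most $V(kT)$ vertices. □

Any recognizing network has at least $|\mathcal T_T|$ neurons, and $V(kT)\le K^T$. The size of this network is thus optimal up to a factor polylogarithmic in $|\mathcal T_T|$.

The threshold also does not depend on the additive form of the dynamic. If a neuron may apply an arbitrary function of $a$, $X_v(s_1)$, and $X_v(s_2)$, the proof of (2) applies with $2(D^K+1)^2$ table entries in place of $2D^K+2$. Bounded precision is then still impossible for $\lambda^k<2$.

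## 5 Precision below the threshold

In this section the lattice is homogeneous and $\lambda^k<2$. Constants may depend on the lattice and on $k$, and $T$ is large.

We show that (3) is tight up to a polynomial factor. At that precision a neuron has too few values to name the subtrees of a given tree, of which there may be nearly $2^T/T$. If $\lambda>1$, even its whole view is too small. We therefore let each neuron compute a short fingerprint of the input, and compare the fingerprints in its view with those of a limited list of subtrees. Many such comparisons together will give an exact test.

### Routing

The lists are distributed by a routing tree. The estimate of the sphere in the next proof is a simple case of the local expansion inequality known for vertex-transitive graphs [1].

**Lemma 5.1** *Every lattice point $o$ is the root of a routing tree of depth $T$ with*

$$|I_v|\le(2T+1)\,\frac{V(k(T-|v|))}{V(kT)}.$$

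*Proof.* All spheres of radius $T$ in $\Gamma$ have the same size $\sigma$. Take a geodesic $y_0,\dots,y_{2T+1}$ in $\Gamma$ and put $B_i=B(y_i,kT)$. Since $B_0$ and $B_{2T+1}$ are disjoint, the sets $B_i\setminus B_{i+1}$ cover $B_0$. Each of them lies in the sphere of radius $T$ around $y_i$. Hence $V(kT)\le(2T+1)\sigma$.

Take a breadth-first tree of $\Gamma$ from $o$, and keep the paths to the sphere of radius $T$. Let $|I_v|$ be the fraction of this sphere lying in the subtree of $v$. It is at most $V(k(T-|v|))/\sigma$. □

The constant $C_0=\sup_jV(kj)/2^j$ is finite. Put

$$m=\left\lceil\log\frac{12\,C_0K^2T^2\,2^T}{V(kT)}\right\rceil,\qquad Q=\left\lceil\frac{12T}{m}\right\rceil,\qquad p=\left\lceil T\,2^{(m+Q+1)/K}\right\rceil.$$

Since $m/T\to1-k\log\lambda>0$, the number $Q$ is bounded, and we may assume $Q<\min(m,T)$. The routing tree of Lemma 5.1 satisfies

$$|I_v|\le\frac{2^{m-|v|}}{4K^2T}.\tag{5}$$

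### Fingerprints

Let $Z=\{-1,1\}\times\{0,\dots,T\}^2\times\{0,\dots,2p-2\}$. Choose tables $\psi_1,\psi_2:Z\cup\{\bot\}\to\{0,\dots,p-1\}$ with independent uniform entries. Define the *fingerprint* $h$ by $h(\xi)=\bot$ and

$$h(a(s_1,s_2))=\big(a,\ \min(T,\mathrm{ht}(s_1)),\ \min(T,\mathrm{ht}(s_2)),\ \psi_1(h(s_1))+\psi_2(h(s_2))\big).$$

The heights are included so that subtrees of different heights use different table entries.

**Lemma 5.2** *If $s\ne s'$ have height at most $T$, then $\Pr(h(s)=h(s'))\le T/p$.*

*Proof.* Define the level of an element of $Z$ as one plus the larger of its two height entries, and give $\bot$ level 0. For a tree of height $\ell\le T$, the fingerprint has level $\ell$ and depends only on table entries at levels below $\ell$.

We prove the bound $n/p$ for heights at most $n\le T$ by induction on $n$. A collision is impossible unless both trees are nonempty, have the same root label, and satisfy $\mathrm{ht}(s_i)=\mathrm{ht}(s'_i)$ for $i=1,2$. Assume this. Among the indices with $s_i\ne s'_i$, choose one for which $\ell=\mathrm{ht}(s_i)$ is largest. Then $\ell\le n-1$.

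Condition on all table entries except those of $\psi_i$ at level $\ell$. This fixes $h(s_i)$ and $h(s'_i)$. For the other index $i'$, it also fixes the difference

$$\psi_{i'}(h(s_{i'}))-\psi_{i'}(h(s'_{i'})),$$

because these two subtrees are either equal or of height at most $\ell$. If $h(s_i)\ne h(s'_i)$, a collision requires two independent uniform entries of $\psi_i$ to have a prescribed difference. This has probability at most $1/p$. By induction, $h(s_i)=h(s'_i)$ has probability at most $(n-1)/p$. □

### Monitors

Fix a lattice point $o$, the routing tree of Lemma 5.1, and the *block* $B=B(o,kT)$. Give the points $v\in B$ independent fingerprints $h_v$, and put

$$N_v=B\cap B(v,k),\qquad H_v(s)=(h_u(s))_{u\in N_v}.$$

If $v\in B(o,k(T-1))$, then $|N_v|=K$. For such $v$ and distinct trees $s,s'$ of height at most $T$, Lemma 5.2 gives

$$\Pr(H_v(s)=H_v(s'))\le(T/p)^K\le2^{-(m+Q+1)}.\tag{6}$$

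The outcomes of the comparisons must travel to $o$ using only a small amount of additional memory.

**Definition 5.3** *A monitor with $q$ states is a family of maps $c_v$, $v\in B$, from trees to a set of size $q$, such that for $s\ne\xi$ the value $c_v(s)$ is determined by $v$, by $H_v(s)$, and by the values $c_u(s_i)$ with $u\in N_v$ and $i=1,2$. It detects $t$ if $t$ is the only tree $s$ of height at most $T$ with $c_o(s)=c_o(t)$.*

**Lemma 5.4** *Let $t$ be a possibly empty tree of height at most $T$. With probability greater than $1/2$ over the fingerprints, there is a monitor with $O(T)$ states which detects $t$. The bound on the number of states is uniform in $t$ and $o$.*

*Proof.* For each address $w$ of length $j<T$, we define a list $S_w$ of subtrees of $t$ and a set $P_w$ of inspecting neurons.

1. If $j\le Q$, let $S_w=\{t_w\}$ and $P_w=B(o,kj)$.
2. If $Q<j\le m$, let $S_w=\{t_y:|y|\le j\}$ and $P_w=B(o,kj)$.
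3. If $j>m$, let $z$ be the word obtained by deleting the first $m$ letters of $w$. Let $S_w=\{t_{yz}:|y|=m\}$, and let $P_w$ consist of the vertices $v$ of depth $j$ in the routing tree with $I_v\cap J_z\ne\emptyset$.

A tree $s$ *passes at $w$* if $H_v(s)\in H_v(S_w)$ for all $v\in P_w$. Since $t_w\in S_w$, the tree $t_w$ always passes at $w$.

*Step 1: the tests reject all relevant wrong trees.* Let $\Sigma$ be the set of subtrees of $t$, including $\xi$, so that $|\Sigma|\le2^T$. Let $U$ be the set of trees $s$ of height at most $T$ with $s_1,s_2\in\Sigma$. Then $\xi\in U$ and $|U|\le2^{2T+2}$. We show that, with probability greater than $1/2$,

$$\text{no }s\in U\setminus S_w\text{ passes at }w,\text{ for any }w\text{ with }Q\le|w|<T.\tag{7}$$

Fix such $w$ and $s$, and put $j=|w|$. By (6), an inspector $v$ has $H_v(s)\in H_v(S_w)$ with probability at most $|S_w|2^{-(m+Q+1)}$. These events are independent for inspectors whose sets $N_v$ are pairwise disjoint.

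Suppose $Q\le j\le m$. Then $|S_w|\le2^{j+1}$. Taking every third point on a geodesic of length $j$ from $o$ in $\Gamma$ gives at least $j/3$ inspectors with disjoint sets $N_v$. Thus $s$ passes with probability at most

$$2^{-(m+Q-j)j/3}\le2^{-Qm/3}\le2^{-4T},$$

where we used $(m+Q-j)j-Qm=(j-Q)(m-j)\ge0$.

Suppose $j>m$. Then $|S_w|\le2^m$, so each inspector accepts with probability at most $1/2$. The intervals of the inspectors cover $J_z$, which has length $2^{m-j}$. By (5), $|P_w|\ge4K^2T$. Each $N_v$ meets at most $K^2$ of the sets $N_u$, itself included. A greedy choice therefore gives $4T$ inspectors with disjoint sets $N_v$. Again $s$ passes with probability at most $2^{-4T}$.

There are at most $2^T\cdot2^{2T+2}$ pairs $(w,s)$. Hence (7) fails with probability at most $2^{2-T}<1/2$.

*Step 2: passing all tests characterizes $t$.* Assume (7). Let $s$ have height at most $T$, and suppose $s_w$ passes at $w$ for all $|w|<T$. We show by downward induction that $s_w\in\Sigma$ for $Q\le|w|\le T$. For $|w|=T$ we have $s_w=\xi$. For $Q\le|w|<T$, the induction hypothesis gives $s_w\in U$, and (7) then gives $s_w\in S_w\subseteq\Sigma$.

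For $|w|=Q$, this says that $s_w=t_w$. For $|w|<Q$, we have $o\in P_w$ and hence $h_o(s_w)=h_o(t_w)$, so the root symbols agree. It follows that $s=t$.

*Step 3: a monitor collects the tests.* The monitor has three parts, one for each kind of address.

For the first kind, each $v\in B$ keeps one bit for each address $z$ with $|z|\le Q$:

$$b_{v,z}(s)=[H_v(s)\ne H_v(t_z)]\ \vee\bigvee_{u\in N_v,\ i=1,2}b_{u,zi}(s_i).$$

The last disjunction is omitted when $|z|=Q$. This is a downward recursion on $|z|$, so it also defines the bits for $s=\xi$. Unfolding it shows that $b_{o,\varepsilon}(s)=0$ if and only if $s_w$ passes at $w$ for all $|w|\le Q$.

For the second kind, let $\mathrm{rk}_v(s)$ be the least $j\in\{0,\dots,m\}$ with $H_v(s)\in H_v(\{t_y:|y|\le j\})$, or $m+1$ if there is none. Put

$$\gamma_v(s)=\max_{w,u}\big(\mathrm{rk}_u(s_w)-|w|\big),$$

where $w$ ranges over all addresses, and $u$ over the points reachable from $v$ in at most $|w|$ steps of $\Gamma$ within $B$. Then $\gamma_v(s)\in\{0,\dots,m+1\}$ and

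$$\gamma_v(s)=\max\Big(\mathrm{rk}_v(s),\ \max_{u\in N_v,\ i=1,2}\gamma_u(s_i)-1\Big).$$

We always have $\mathrm{rk}_u(t_w)\le|w|$, so $\gamma_o(t)=0$. Conversely, $\gamma_o(s)=0$ implies that $s_w$ passes at every address $w$ of the second kind.

For the third kind, call $(v,z)$ *admissible* if $v$ is a vertex of the routing tree with $|v|<T$, the address $z$ has length $\max(0,|v|-m)$, and $I_v\cap J_z\ne\emptyset$. By (5), each vertex is in at most two admissible pairs. For each of them it keeps the bit

$$f_{v,z}(s)=\big[\,|v|>m\text{ and }H_v(s)\notin H_v(\{t_{yz}:|y|=m\})\,\big]\ \vee\ \bigvee_{u,i}f_{u,z'}(s_i).$$

Here $u$ ranges over the children of $v$ and $i$ over $\{1,2\}$. We set $z'=\varepsilon$ if $|v|<m$ and $z'=zi$ otherwise, and we include only admissible pairs $(u,z')$. This recursion on the depth again covers $s=\xi$.

Both families of intervals are nested. So if $|w|>m$ and $v\in P_w$, all pairs along the path from $o$ to $v$ determined by the letters of $w$ are admissible. Unfolding the recursion therefore shows that $f_{o,\varepsilon}(s)=0$ if and only if $s_w$ passes at every address $w$ of the third kind.

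Let $c_v$ consist of these bits and of $\gamma_v$, with unused bits set to zero. This is a monitor with at most $2^{2^{Q+1}}\cdot(m+2)\cdot4=O(T)$ states. If $c_o(s)=c_o(t)$, then $b_{o,\varepsilon}(s)=\gamma_o(s)=f_{o,\varepsilon}(s)=0$. Under (7), Step 2 gives $s=t$. □

### The network

A monitor may combine the two subtrees in a nonadditive way. To obtain the form (1), each neuron stores its monitor states for the two subtrees separately, and the combination is carried out one step later. This squares only the small number of monitor states. The much larger fingerprint is already additive and is stored once.

**Theorem 5.5** *Let the lattice be homogeneous, and let $\lambda^k<2$ and $K=V(k)$. There are constants $c,C>0$ such that for all large $T$*

$$c\,T^{-1/K}\left(\frac{2^T}{V(kT)}\right)^{1/K}\le D_k(T)\le C\,T^8\left(\frac{2^T}{V(kT)}\right)^{1/K}.$$

*The upper bound is achieved with $|\mathcal T_T|\,V(kT)$ neurons. In particular,*

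$$\log D_k(T)=\frac{T-\log V(kT)}{V(k)}+O(\log T).$$

*Proof.* The lower bound is (3). For the upper bound, choose pairwise disjoint blocks, one for each tree in $\mathcal T_T$. Consider the block with center $o$ which belongs to $t=a_0(t_1,t_2)$.

By Lemma 5.4 and a union bound, some choice of fingerprints admits both a monitor $c^1$ detecting $t_1$ and a monitor $c^2$ detecting $t_2$. Fix this choice. The pair $c_v=(c^1_v,c^2_v)$ is a monitor with $q=O(T^2)$ states. On input $s=a(s_1,s_2)$, let neuron $v$ hold the record

$$\big(y_v(s),\ h_v(s),\ c_v(s_1),\ c_v(s_2)\big),$$

where $y_v=0$ for $v\ne o$ and

$$y_o(s)=[a=a_0]+[c^1_o(s_1)=c^1_o(t_1)]+[c^2_o(s_2)=c^2_o(t_2)].$$

Number the labels and monitor states from 0, and treat the four entries of $h_v(s)$ as separate digits. Let $x_v(s)$ be one plus the value of the record as a mixed-radix integer, with $y_v(s)$ as the most significant digit. Use the same radices in all blocks.

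We check (1). For a nonempty tree $s'$, the view $X_v(s')$ contains $H_v(s')$ and all $c_u(s'_i)$ with $u\in N_v$. It thus determines $h_v(s')$, $\min(T,\mathrm{ht}(s'))$, and $c_v(s')$. The same is trivially true for $s'=\xi$. Consequently each digit of the record for $s$ is a sum of a function of $a$, a function of $X_v(s_1)$, and a function of $X_v(s_2)$. So is $x_v(s)$, and Lemma 2.2 applies.

On input $s\in\mathcal T_T$, the center of the block belonging to $s$ has leading digit 3. Every other neuron has leading digit at most 2. Hence the network recognizes $\mathcal T_T$. Its precision is at most

$$4\,|Z|\,q^2=O(pT^6)=O\Big(T^{7+2/K}\big(2^T/V(kT)\big)^{1/K}\Big),$$

and $K\ge2$. □

## 6 Concrete lattices

### Hyperbolic and tree-like lattices

Hyperbolic self-organizing maps use the triangulation of the hyperbolic plane with $n\ge7$ triangles at each vertex. Its sphere sizes obey the standard recurrence $\sigma_{r+1}=(n-4)\sigma_r-\sigma_{r-1}$ for $r\ge2$, so $\lambda\ge(3+\sqrt5)/2>2$. By Theorem 4.3, nearest neighbor interaction and 17 activation values suffice for every height.

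Exponential growth alone is not sufficient for a given $k$. Consider the Cayley graph of $\langle a,b\mid a^2=b^3=1\rangle$ with generators $a,b,b^{-1}$. It has degree 3, and its sphere of radius $r\ge1$ has $2^{\lfloor r/2\rfloor}+2^{\lceil r/2\rceil}$ points. Thus $V(r)=\Theta(2^{r/2})$, and Theorem 5.5 gives $\log D_1(T)=T/8+O(\log T)$. Radius 2 lies exactly on the threshold, so $D_2(T)\le17$.

### Rectangular grids

On $\mathbb Z^d$ we have $V(r)=\Theta((r+1)^d)$. For fixed $k$, Theorem 5.5 therefore replaces the impossibility statement of [7, Theorem 7.4] by

$$\log D_k(T)=\frac{T}{V(k)}+O(\log T).$$

One can also prescribe the precision and ask for the radius. By Theorem 3.1, only $D\ge4$ is feasible.

**Theorem 6.1** *For $D\ge4$ and $T\ge2$, the least $k\ge1$ for which a $k$-local network of precision $D$ on $\mathbb Z^d$ recognizes $\mathcal T_T$ is*

$$\Theta\big(1+(T/\log D)^{1/d}\big),$$

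*with constants depending only on $d$.*

*Proof.* Suppose $V(k)\log D\le T/2$. Then $k\le K\le T$, $D^K\le2^{T/2}$, and $V(kT)\le(3T^2)^d$. The left side of (2) is at most $2^{T/2}$ times a polynomial in $T$ depending only on $d$. So (2) fails once $T\ge T_0(d)$. For these $T$, recognition requires $(3k)^d\ge V(k)>T/(2\log D)$. For smaller $T$, the lower bound follows from $k\ge1$.

For the upper bound, put $n=\lceil T/\log(D-1)\rceil$ and choose $k=O(n^{1/d})$ with $V(\lfloor k/2\rfloor)\ge2n+2$. Give each $t=a_0(t_1,t_2)\in\mathcal T_T$ its own group of $2n+2$ neurons at pairwise distance at most $k$.

The tree $t$ has at most $2^T-1$ proper subtrees, counting $\xi$. Give them distinct codes, and give all other trees one further code. Each code fits into $n$ digits from $\{1,\dots,D-1\}$. The proper subtrees are closed under taking subtrees, so the code of $a(s_1,s_2)$ is determined by $a$ and the codes of $s_1$ and $s_2$.

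On input $a(s_1,s_2)$, let $2n$ neurons of the group hold the codes of $s_1$ and $s_2$, and let one hold the label as a value in $\{1,2\}$. Give the remaining neuron the activation

$$D-3+[a=a_0]+[s_1=t_1]+[s_2=t_2].$$

For each neuron $v$ of the group, the view $X_v(s_i)$ determines the code of $s_i$. These activations therefore have the form (1). On input $t$, the last neuron of the group of $t$ is the only neuron with activation $D$. □

At fixed precision the optimal radius is thus of order $(\log\log|\mathcal T_T|)^{1/d}$, although the map has diameter at least of order $|\mathcal T_T|^{1/d}$.

## 7 Discussion

The limitation discovered in [7] is governed by a comparison of two growth rates. The number of addresses doubles at each level of a tree, while the number of neurons within reach grows at rate $\lambda^k$. Bounded precision suffices exactly when the lattice keeps up with the tree. On a homogeneous lattice which does not keep up, the deficit of $T-\log V(kT)$ bits can be shared equally among the $V(k)$ neurons of a view, up to a logarithmic term, and no further saving is possible. Global context is therefore not required for recognition, even on a grid, where a very slowly growing radius is enough.

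These results concern representational capacity in the full GSOMSD class, as does the theorem they improve. Our networks use high-dimensional representations and designed weights, and we make no claim that Hebbian learning finds them. Some questions remain open:

- What is the best constant in Theorem 4.3, between 4 and 17?
- What is the exact polynomial factor in Theorem 5.5?
- Does the threshold change if the network must have exactly $|\mathcal T_T|$ neurons, or if similar trees must have nearby winners?
- Can a local training rule reach the capacity found here on a hyperbolic lattice?
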